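# Quantum-enhanced learning under testers with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantum agent-environment framework of Dunjko, Taylor and Briegel, the history of an interaction is the state of a *tester* that watches it. A tester that copies everything forbids any improvement in learning efficiency, and their improved agent relies on a period without testing. We ask how much memory a tester needs to destroy an improvement. We consider deterministic, strictly epochal environments with reversible access, watched at all times by a known tester that acts unitarily on $m$ qubits. Under the worst such tester, finding a unique rewarded action sequence among $N$ takes $\Theta(\min\{N,\sqrt{2^mN}\})$ epochs, so $\log_2N$ qubits erase the quadratic improvement. Superpolynomial improvements are far more robust: every agent that uses $Q$ untested epochs can be simulated, to constant error, with $O(Q^6m^2)$ tested epochs. Such a simulation requires $\Omega(Q^2m/\log(Qm))$ epochs in general. All bounds count interactions and leave the agent's computation unrestricted.

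---

*Introduction.–* A quantum agent can learn from fewer interactions than a classical one if it can address its environment in superposition. Dunjko, Taylor and Briegel [1] gave a framework for this and obtained a quadratic improvement for deterministic epochal environments. Later work found exponential improvements in structured environments [2], analyzed learning times [3], and demonstrated a speed-up experimentally [4].

Performance is a function of the history of the interaction, and in Ref. [1] the history is defined through a tester that couples to the exchanged messages. Two extremes are treated there. A tester that copies every message makes the interaction classical. A sporadic tester ignores the whole quantum phase, so the improvement survives, but that phase leaves no record. Between them lie testers that are always active and keep only a summary, such as counters, checksums or time stamps. How large may the summary be?

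The closest results concern noisy oracles. Search loses its speed-up if the oracle fails [5] or dephases [6] at a constant rate, or if its answers are measured [7]. In the other direction, any algorithm can be protected against a randomly failing oracle with polynomial overhead [8]. In these models each call meets a fresh ancilla, through one prescribed coupling. Here the coupling is arbitrary and only the total memory is bounded. Channels that couple only to a finite memory are known to be asymptotically noiseless [9,10], but this relies on coding, whereas an environment must receive its actions unencoded.

In this work we determine, for known testers, the worst-case trade-off between tester memory and the improvement of Ref. [1]. We then show that bounded memory slows any agent by at most a polynomial, and prove a lower bound on that polynomial.

*Framework.–* A deterministic, strictly epochal environment is a function $f:X\to Y$. Here $X=\mathcal A^M$ is the set of action sequences of one epoch, and $N=|X|$. The bit string $f(x)$ encodes the resulting percepts, and one of its bits is the reward. The environment is *single-win* if exactly one sequence $w_f$, the winner, is rewarded. The agent has access to the reversible instantiation
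$$|x,y\rangle\mapsto|x,y\oplus f(x)\rangle ,$$
from which the phase-flip oracle of Ref. [1] is built. One use is a *call* and takes one epoch.

A *tester of dimension $d$* is a register $R_T\cong\mathbb C^d$ with a pure initial state, together with unitaries $U_t(x,y,y')$. The $t$-th tested call is
$$|x,y\rangle|\phi\rangle_{R_T}\mapsto|x,y'\rangle\,U_t(x,y,y')|\phi\rangle_{R_T},\qquad y'=y\oplus f(x).\tag{1}$$
It *has $m$ qubits* if $d\le2^m$, where $m\ge1$. The testers of Ref. [1] act separately on outgoing and incoming messages. They are special cases of Eq. (1), and the testers in our lower bounds have this separate form.

The agent never touches $R_T$. Between calls it applies arbitrary operations to its own registers. These may depend on the description of the tester, but not on $f$. No call is untested.

*Limits of the quadratic improvement.–* The quantum part of the agent of Ref. [1] is the search for the winner. Our first result gives its cost.

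**Theorem 1.** *Let $N\ge4$ and $d\ge2$.*

*(a) For every tester of dimension $d$ there is an agent that, in every single-win environment, outputs the winner with probability at least $5/6$ after $O(\min\{N,\sqrt{dN}\})$ calls.*

*(b) There is a tester of dimension $d$ under which every agent that outputs the winner with probability at least $2/3$, in every single-win environment, needs $\Omega(\min\{N,\sqrt{dN}\})$ calls.*

Each qubit of history thus costs a factor $\sqrt2$ in the worst case. Part (a) allows the percepts to be unknown to the agent and visible to the tester. The remaining steps of Ref. [1], which replay the winner and train a classical learner on it, are classical and unaffected by testing. They can therefore begin after $O(\sqrt{dN})$ epochs. By then a classical agent has met a uniformly random winner only with probability $O(\sqrt{d/N})$.

The tester in (b) is a stopwatch that stamps a reward with its time modulo $d-1$. For $d>N$ it records when the first reward was earned, which is the quantity the agent wants to minimize.

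The agent in (a) keeps a *mirror*, a register on which it applies the complex conjugate of each tester unitary. If tester and mirror were maximally entangled, testing would have no effect. The agent is not given this state. We show that it is needed only in a small component, which acts as a catalyst in the sense of Belovs and Yolcu [11]. That component can be omitted at the price of a small error.

*A general protection scheme.–* Theorem 1 might suggest that the overhead is always exponential in $m$. It is not.

**Theorem 2.** *Let $B$ be an agent that makes $r$ rounds of $q$ parallel untested calls, and let $0<\epsilon<1$. For every tester with $m$ qubits there is an agent that makes*
$$O(q\,r^6m^2/\epsilon^4)$$
*tested calls and whose output is within trace distance $\epsilon$ of the output of $B$, for every deterministic environment $f$. If $r=1$, then $O(qm/\epsilon^2)$ calls suffice.*

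An arbitrary agent with $Q$ calls has $q=1$ and $r=Q$. The bound does not depend on the numbers of actions and percepts. In particular, whatever can be learned with polynomially many untested calls can be learned with polynomially many calls under any known tester with polynomially many qubits.

The agent runs many copies of $B$ and treats each round in three steps. Step 1: it sacrifices some copies to learn typical pairs $(x,f(x))$ of this round. Step 2: it plays these known pairs in superposition. Whenever the tester distinguishes them, it becomes more entangled with the agent, and its memory limits how often this can happen. Step 3: at a random moment during Step 2, the agent makes the call of one surviving copy. Steps 2 and 3 are repeated for each survivor. The use of entanglement with a finite system to defeat its scrambling is reminiscent of Ref. [12].

As an example in the spirit of Ref. [2], let $X=\{0,1\}^b$. Let the last percept be $h(x)$, where $h$ is two-to-one with hidden period $s\ne0$, and let $s$ be the winner. Simon's algorithm [13] uses $O(b)$ parallel calls, and the reward bit changes each of its query states by only $O(2^{-b/2})$. So $O(bm)$ tested calls find the winner with probability $2/3$. Classically $\Omega(2^{b/2})$ calls are needed [13], since the reward can be computed from $h(x)$ and $h(0)$. A tester that copies the first $\lfloor m/b\rfloor$ action sequences makes those calls classical, and hence forces $\Omega(\min\{m/b,2^{b/2}\})$ calls. Up to factors of $\log N$, erasing this improvement takes $\sqrt N$ qubits, against $\log_2N$ for search.

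*Limits of protection.–* The two examples show costs of order $Q^2$ and roughly $m$. These costs can multiply.

**Theorem 3.** *There is a constant $\epsilon_0>0$ with the following property. For every $n\ge2$ and every sufficiently large power of two $k$, there are a family of deterministic environments, an agent $B$ making $Q=\Theta(\sqrt n)$ untested calls, and a tester with $m=k\lceil\log_2(kn+1)\rceil$ qubits, such that reproducing the output of $B$ within distance $\epsilon_0$ on this family requires*
$$\Omega(kn)=\Omega\big(Q^2m/\log(Qm)\big)$$
*tested calls.*

Here $k$ percepts are hidden behind $k$ searches, each watched by its own stopwatch. Untested, the agent performs all searches in superposition. Tested, it pays the classical price for a constant fraction of them.

*Scope.–* Some knowledge of the tester is necessary. An unknown tester with $d=1$ could apply independent random phases to all pairs $(t,x)$, which on average measures every action sequence. Bounded ignorance is covered by purification: a tester drawn from a known distribution on $2^j$ candidates costs $j$ more qubits, and a known mixed initial state doubles $m$. We do not treat a primitive phase-flip oracle whose rewards never pass through the tested register. We also make no claim that our agents are computationally efficient.

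*Conclusions.–* For deterministic epochal environments with reversible access and known testers, the untested period of Ref. [1] can be replaced by a bound on the size of the history. An asymptotic improvement in search survives all testers of dimension $d$ exactly when $d=o(N)$, while polynomial interaction cost survives all testers with polynomially many qubits. Theorem 1 is tight up to constants. The exponents in Theorems 2 and 3 do not match, and we leave the optimal ones open.

## Appendix

Section I introduces the mirror. Section II proves Theorem 1. Section III proves Theorem 2 after two preparatory lemmas, and Section IV proves Theorem 3. Unless stated otherwise, the agent's measurements and random choices are purified, so that its operations are isometries.

### I. Mirrors and re-encodings

The mirror is a register $R_M\cong\mathbb C^d$ held by the agent. For a matrix $C$ write $|C\rangle\!\rangle=\sum_{ij}C_{ij}|i\rangle_{R_T}|j\rangle_{R_M}$. Then
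$$(U\otimes\bar U)|C\rangle\!\rangle=|UCU^\dagger\rangle\!\rangle,\qquad \mathrm{Tr}_{R_M}|C\rangle\!\rangle\langle\!\langle C'|=CC'^\dagger.\tag{2}$$

Our agents make only two kinds of calls. They *compute*, $|x,0\rangle\mapsto|x,f(x)\rangle$, or *uncompute*, $|x,f(x)\rangle\mapsto|x,0\rangle$. The agent holds the arguments of $U_t$ just after a call of the first kind and just before a call of the second kind. It can therefore coherently apply $\bar U_t$ to $R_M$. It does so in all our constructions.

**Lemma 1.** *Let $|\alpha_f\rangle$ and $|\alpha'_f\rangle$ be finite families of joint vectors of agent and tester. Let $\mathrm{Tr}_A$ be the trace over all registers of the agent. If*
$$\mathrm{Tr}_A|\alpha_f\rangle\langle\alpha_{f'}|=\mathrm{Tr}_A|\alpha'_f\rangle\langle\alpha'_{f'}|\quad\text{for all }f,f',$$
*then one isometry on the agent's registers, enlarged if necessary, maps every $|\alpha_f\rangle$ to $|\alpha'_f\rangle$.*

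*Proof.* The vectors $\sum_f|f\rangle|\alpha_f\rangle$ and $\sum_f|f\rangle|\alpha'_f\rangle$ purify the same operator on the label register and $R_T$. They are thus related by an isometry on the purifying system. ∎

### II. Searching for the winner

#### A. The agent

If $N<64d$, the agent tries all sequences classically. Otherwise put
$$\beta=\frac1{4\sqrt d},\qquad\lambda^{-2}=1-\frac2N+\frac{2\beta}{\sqrt N}\ \ge\ 1+\frac\beta{\sqrt N}.\tag{3}$$

Let $\tau$ be a list of $t$ pairs $(x,y)$. Consider the classical interaction of $3t$ calls in which each pair in turn is computed, uncomputed and computed again. Let $P_\tau$ be the projector onto the resulting pure state of the tester. Let $H_t(f)$ be the set of lists of $t$ pairs $(x,f(x))$ with $x\ne w_f$, repetitions allowed. Define
$$|g_t^f\rangle=N^{-t/2}\sum_{\tau\in H_t(f)}|\tau\rangle|P_\tau\rangle\!\rangle,\qquad|e_t^f\rangle=N^{-t/2}\sum_{\tau\in H_t(f)}|\tau\rangle|I\rangle\!\rangle,$$
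$$|\Phi_t^f\rangle=|\bot\rangle|g_t^f\rangle+\beta|w_f\rangle|e_t^f\rangle,$$
where $\bot\notin X$ is a blank label. Note that $\|\Phi_t^f\|^2\le1+\beta^2d=17/16$.

Call a vector *finished* if in it the agent has halted with output $w_f$. Halted branches make dummy calls and never change their output. We construct an $f$-independent stage of three calls that maps
$$|\Phi_t^f\rangle\mapsto\lambda|\Phi_{t+1}^f\rangle+\text{a finished vector}.\tag{4}$$

The stage begins by re-encoding $|\Phi_t^f\rangle$ as
$$\lambda\Big(\frac1{\sqrt N}\sum_{x\ne w_f}|x\rangle|g_t^f\rangle+\beta|w_f\rangle|e_t^f\rangle\Big)\ \oplus\ |\mathrm{halt},w_f\rangle\big(a_0|0\rangle|g_t^f\rangle+a_1|1\rangle|e_t^f\rangle\big),\tag{5}$$
where $a_0^2=1-\lambda^2(1-1/N)$ and $a_1^2=(1-\lambda^2)\beta^2$. Both are nonnegative by Eq. (3).

To check the hypothesis of Lemma 1, fix $f,f'$ and let
$$G=N^{-t}\sum_{\tau\in H_t(f)\cap H_t(f')}P_\tau .$$
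By Eq. (2) and $P_\tau^2=P_\tau$,
$$\mathrm{Tr}_A|g_t^f\rangle\langle g_t^{f'}|=\mathrm{Tr}_A|g_t^f\rangle\langle e_t^{f'}|=\mathrm{Tr}_A|e_t^f\rangle\langle g_t^{f'}|=G,\qquad\mathrm{Tr}_A|e_t^f\rangle\langle e_t^{f'}|=(\mathrm{Tr}\,G)I.$$
If $w_f\ne w_{f'}$, the partial trace is $G$ before re-encoding. Afterwards it is
$$\lambda^2\Big(\frac{N-2}N+\frac{2\beta}{\sqrt N}\Big)G=G.$$
If $w_f=w_{f'}$, it is $G+\beta^2(\mathrm{Tr}\,G)I$ before. Afterwards it is
$$\big(\lambda^2(1-1/N)+a_0^2\big)G+(\lambda^2\beta^2+a_1^2)(\mathrm{Tr}\,G)I,$$
which is the same. So the re-encoding exists.

In the part that has not halted, the agent next computes $f$ on its label, copies the reward bit to a flag, and uncomputes. The third call depends on the flag.

- If the flag is $0$, the agent computes $f(x)$ again and moves $(x,f(x))$ to the end of its list, leaving the label blank. The first term in the bracket of Eq. (5) becomes $|\bot\rangle|g_{t+1}^f\rangle$.
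- If the flag is $1$, the agent keeps its label. It prepares a fresh uniform superposition of $x'\in X$, computes $f(x')$, and appends the pair to its list. If this pair is rewarded, it halts with output $x'$. Since $|I\rangle\!\rangle$ is invariant under mirrored calls, the second term becomes $\beta|w_f\rangle|e_{t+1}^f\rangle$ plus a finished vector.

The flag now only says whether the label is blank, so it can be erased. This proves Eq. (4).

Run $J=\lceil6\sqrt N/\beta\rceil=\lceil24\sqrt{dN}\rceil$ stages. Since $1+u\ge2^u$ on $[0,1]$, Eq. (3) gives $\lambda^J\le1/8$.

The actual initial state is $|\bot\rangle|g_0^f\rangle$. It is a product of the tester's initial state and its conjugate, so the agent can prepare its part. It differs from $|\Phi_0^f\rangle$ by a vector of norm $\beta\sqrt d=1/4$. For each $f$ the whole evolution is an isometry, so the failure probability is at most
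$$\Big(\tfrac14+\tfrac18\sqrt{17/16}\Big)^2<\tfrac16 .$$
This proves Theorem 1(a). ∎

#### B. The stopwatch

Let $\ell=d-1$. The tester has levels $0,\dots,\ell$ and starts in level $0$. Let $j_t=1+((t-1)\bmod\ell)$, and let $W_t$ exchange levels $0$ and $j_t$. At call $t$ the tester applies $W_t$ if the outgoing reward bit is $1$, and again if the incoming reward bit is $1$. The net effect is $W_t$ exactly when the winner is played.

We use the hybrid method [14]. Let $f_w$ have winner $w$ and all other percept bits zero. Consider an agent with $T$ calls. Just before call $t$, write its state as $\sum_j|\phi_{t,j}\rangle|j\rangle$ in the environment $f_w$, and as $|\xi_t\rangle|0\rangle$ in the environment $f=0$. Let $\Pi_w$ project onto playing $w$, and put
$$\mathrm{out}_t=\|\Pi_w\phi_{t,0}\|^2,\qquad\mathrm{in}_t=\|\Pi_w\phi_{t,j_t}\|^2 .$$

Divide the calls into consecutive blocks of length $\ell$. Within a block each nonzero level is addressed at most once, and its weight is constant until then. So the $\mathrm{in}_t$ sum to at most $1$ in each block, and to $0$ in the first. The weight of level $0$ starts at $1$ and changes by $\mathrm{in}_t-\mathrm{out}_t$. Hence
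$$\sum_t\mathrm{in}_t\le T/\ell,\qquad\sum_t\mathrm{out}_t\le1+T/\ell .$$

The overlap $\langle\xi_t|\phi_{t,0}\rangle$ of the two runs starts at $1$ and is preserved by the agent's operations. Call $t$ changes it by at most $\|\Pi_w\xi_t\|(\sqrt{\mathrm{out}_t}+\sqrt{\mathrm{in}_t})$. Put $T_w=\sum_t\|\Pi_w\xi_t\|^2$, so that $\sum_wT_w=T$. By Cauchy–Schwarz the final states satisfy
$$\|\Psi_w-\Psi_0\|^2\le4\sqrt{T_w(1+T/\ell)} .$$
The average of this over $w$ is at most $4\sqrt{T(1+T/\ell)/N}$.

The state $\Psi_0$ yields a uniformly random $w$ with probability at most $1/N$. The triangle inequality therefore gives
$$\sqrt{2/3}\le N^{-1/2}+2\big(T(1+T/\ell)/N\big)^{1/4}.$$
For $N\ge4$ this implies $T(1+T/\ell)\ge N/1600$. Thus $T\ge N/3200$ or $T^2\ge\ell N/3200$, which proves Theorem 1(b). ∎

### III. Protecting an arbitrary agent

We treat $q$ parallel calls as one call on $q$-tuples, and multiply the count by $q$ at the end. A *slot* consists of computing a pair $z=(x,f(x))$, optionally adding $f(x)$ to another register, and uncomputing. Slot $t$ acts on $R_TR_M$ as
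$$\mathcal V_t(z)=V_t(z)\otimes\overline{V_t(z)},$$
where $V_t$ is a known function with unitary values.

The agent first learns one fixed pair $z_0=(x_0,f(x_0))$. Define
$$L_t(z)=\tfrac14\big(\mathcal V_t(z)-\mathcal V_t(z_0)\big)^\dagger\big(\mathcal V_t(z)-\mathcal V_t(z_0)\big),\qquad0\le L_t(z)\le I .$$
Replacing $\mathcal V_t(z)$ by $\mathcal V_t(z_0)$ changes a state by squared norm $4\langle L_t(z)\rangle$. For a list $S$ of pairs, let $L_t(S)$ be the average of $L_t(z)$ over the list.

#### A. Saturating the tester

**Lemma 2.** *Fix a window of $k$ slots and a list $S$ of correct pairs known to the agent. There is a randomized procedure, acting on fresh registers that include a mirror, with the following property. For every initial state of $R_T$, the states $\omega_t$ of $R_TR_M$ just before the slots satisfy*
$$\sum_{t=1}^k\mathrm{Tr}\,\omega_tL_t(S)\le2m .$$

*Proof.* First suppose that the initial state $\rho$ is known. Purify it by a fictitious $d$-dimensional register $R$, on which nobody acts. Let $\rho_1$ be the resulting pure state of $R_TR$. The agent prepares its conjugate on $R_M$ and a further register. In the notation of Eq. (2), extended to these doubled registers, the joint state is $|\sqrt{\rho_1}\rangle\!\rangle$. Define
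$$\rho_t^z=(V_t(z)\otimes I)\rho_t(V_t(z)\otimes I)^\dagger,\qquad\rho_{t+1}=\tfrac12\rho_t^{z_0}+\tfrac12\mathbb E_{z\in S}\,\rho_t^z .$$

Suppose the state before slot $t$ is $|\sqrt{\rho_t}\rangle\!\rangle$. The agent prepares an index register in a superposition with the weights of this mixture, and plays the indexed pair. The result is a known purification of $\rho_{t+1}$, and the agent holds the whole purifying system. It converts the state to $|\sqrt{\rho_{t+1}}\rangle\!\rangle$.

Monotonicity of the Petz–Rényi divergence in its order gives
$$D(\sigma\|\sigma')\ge-2\ln\mathrm{Tr}\sqrt\sigma\sqrt{\sigma'}\ge\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2 .$$
All $\rho_t^z$ have the same von Neumann entropy $\mathsf H$ as $\rho_t$. Therefore
$$\begin{aligned}\mathsf H(\rho_{t+1})-\mathsf H(\rho_t)&=\tfrac12D(\rho_t^{z_0}\|\rho_{t+1})+\tfrac12\mathbb E_zD(\rho_t^z\|\rho_{t+1})\\&\ge\tfrac14\mathbb E_z\big\|\sqrt{\rho_t^z}-\sqrt{\rho_t^{z_0}}\big\|_2^2=\mathrm{Tr}\,\omega_tL_t(S).\end{aligned}$$
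The sum over $t$ is at most $\ln d^2$.

Now run the procedure designed for $\rho$ on an arbitrary initial state $\sigma$. The sum in the lemma is linear in $\sigma$, so it equals $\mathrm{Tr}\,\sigma E_\rho$ for a matrix $0\le E_\rho\le kI$. We have shown that $\mathrm{Tr}\,\rho E_\rho\le2\ln d$. Let $\mathcal C$ be the closed convex hull of the matrices $E_\rho$. By the minimax theorem,
$$\min_{E\in\mathcal C}\max_\sigma\mathrm{Tr}\,\sigma E=\max_\sigma\min_{E\in\mathcal C}\mathrm{Tr}\,\sigma E\le2\ln d<2m .$$
The last inequality is strict, so a finite mixture of the procedures achieves $2m$ for all $\sigma$. ∎

#### B. From sampled pairs to unseen pairs

The list $S$ will be a random sample, and the state of the tester will depend on it. The following consequence of the matrix Chernoff method allows for this dependence.

**Lemma 3.** *Let $A_1,\dots,A_p$ be matrices of dimension $D$ with $0\le A_i\le I$ and average $A$. Let $A_S$ be their average over a uniformly random $k$-subset $S$. For any density matrix $\omega$ depending on $S$,*
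$$\mathbb E\,\mathrm{Tr}\,\omega A\le2\,\mathbb E\,\mathrm{Tr}\,\omega A_S+\frac{2\ln D}k .$$

*Proof.* We use two known facts. First, the expectation of a convex function of a sum of matrices sampled without replacement is at most its value for sampling with replacement [15]. Second, for a fixed Hermitian $H$ and a random Hermitian $Z$, Lieb's theorem gives [16]
$$\mathbb E\,\mathrm{Tr}\,e^{H+Z}\le\mathrm{Tr}\,e^{H+\ln\mathbb Ee^Z}.$$

Since $e^{-a}\le1-a/2$ on $[0,1]$, we have $\ln\mathbb E_ie^{-A_i}\le-A/2$. Put $K=kA/2-kA_S$. Applying the first fact, and then the second $k$ times, gives $\mathbb E\,\mathrm{Tr}\,e^K\le D$. By Jensen's inequality,
$$\mathbb E\,\mathrm{Tr}\,\omega K\le\mathbb E\,\lambda_{\max}(K)\le\ln D .$$
Rearranging proves the claim. ∎

#### C. Proof of Theorem 2

Let $k=\lceil64r^2m/\epsilon^2\rceil$. The agent starts $2kr+1$ copies of $B$. In each round, all remaining copies prepare their calls, and the agent proceeds as follows.

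1. It puts the copies in uniformly random order and retires the last $2k$. It computes the pairs requested by the last $k$ copies, which form the list $S$.
2. It assigns a window of $k$ slots to each surviving copy, in order. In each window it picks a uniformly random slot $t$, and runs the procedure of Lemma 2 for $S$ until just before that slot.
3. In slot $t$ it executes the call of the copy, using the mirror of that window. It plays $z_0$ in the remaining slots of the window.

After $r$ rounds one copy $i^*$ remains, and the agent returns its output. Round $j$ has $2k(r-j)+1$ windows. Including the calls for $z_0$, the total number of calls is
$$q\big(1+3kr+2k^2r(r-1)\big),$$
which gives both stated bounds.

To bound the error, fix the random orders and slot choices, and purify everything else. Let $|\Psi^{(j)}\rangle$ be the final state of a fictitious process in which, in all rounds after $j$, the slot of $i^*$ applies $\mathcal V_t(z_0)$ in place of $\mathcal V_t(z)$. The copy still receives its correct answer. Then $\Psi^{(r)}$ is the real final state. In $\Psi^{(0)}$ the copy $i^*$ interacts with nothing else and runs $B$ exactly.

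Processes $j$ and $j-1$ agree with the real process until the slot of $i^*$ in round $j$. After that slot they apply the same isometry. Hence
$$\|\Psi^{(j)}-\Psi^{(j-1)}\|^2=4\langle L_t(z)\rangle,\tag{6}$$
where the expectation is taken in the real process just before that slot, and $z$ is the pair requested by $i^*$.

We now average over the random choices. The position of $i^*$ in round $j$ is uniform among the surviving positions. It is independent of all choices up to and including round $j$, because the later orders are uniform. It thus suffices to bound the average of $\langle L_t(z)\rangle$ for each fixed position $s$.

During the round, the action registers of the copies serve only as controls, and the observable is block diagonal in them. We may therefore imagine that they are measured when the round begins. The outcomes and the post-measurement state are independent of the order chosen in this round. Condition on them, and on the first $s-1$ copies in the order.

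Let $\mathcal R$ be the set of all other copies in this round, each carrying its pair. Then $|\mathcal R|>2k$, and $S$ is a uniformly random $k$-subset of $\mathcal R$. Given $S$, the copy in position $s$ is uniform in $\mathcal R\setminus S$. The states $\omega_t$ in its window depend on $S$, but not on which copy this is. Moreover, $L_t(\mathcal R\setminus S)\le2L_t(\mathcal R)$. Applying Lemma 3 with $D=d^2$, and then Lemma 2, gives
$$\begin{aligned}\mathbb E\langle L_t(z)\rangle&\le\frac2k\sum_{t=1}^k\mathbb E\,\mathrm{Tr}\,\omega_tL_t(\mathcal R)\\&\le\frac4k\,\mathbb E\sum_{t=1}^k\mathrm{Tr}\,\omega_tL_t(S)+\frac{8m}k\le\frac{16m}k .\end{aligned}$$

By Eq. (6), the triangle inequality and Jensen's inequality,
$$\mathbb E\|\Psi^{(r)}-\Psi^{(0)}\|\le8r\sqrt{m/k}\le\epsilon .$$
This bounds the trace distance between the outputs. ∎

### IV. Many stopwatches

We use the following result of Aaronson and Chen [17]. Let $k=2^b$. For $h:\{0,1\}^b\to\{0,1\}$, let $\mathcal D_h$ be the distribution obtained by measuring $k^{-1/2}\sum_u(-1)^{h(u)}|u\rangle$ in the Hadamard basis. There is a constant $\delta>0$ such that a classical algorithm that samples within variation distance $\delta$ of $\mathcal D_h$, for every $h$, needs $\Omega(k)$ queries to $h$. We take $\epsilon_0=\delta/2$.

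**Environments.** Action sequences are pairs $(u,v)\in\{0,1\}^b\times\{1,\dots,n\}$. An environment is specified by $h$ and by one value $w_u$ for each $u$. If $v=w_u$, it returns reward $1$ and percept $h(u)$. Otherwise it returns zeros.

The agent $B$ prepares a uniform superposition over $u$ and finds $w_u$ by exact Grover search [18]. It applies the phase $(-1)^{h(u)}$, reverses the search, and measures in the Hadamard basis. This samples $\mathcal D_h$ with $\Theta(\sqrt n)$ untested calls.

**Tester.** For each $u$ there is a stopwatch as in Section II B, with $\ell=kn$. It reacts only to calls with first coordinate $u$.

Consider an agent with $T\le kn$ calls, since otherwise there is nothing to prove. Stopwatch $u$ *stops* when $(u,w_u)$ is played while it is in level $0$. If this happens at call $t$, it moves to level $t$ and stays there for the rest of the interaction.

**Lemma 4.** *For every $h$, and for independent uniform $w_u$, the expected number of stopped watches is at most $4T/n$.*

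*Proof.* As in Ref. [19], we purify the random input by holding each $w_u$ in a register in uniform superposition. Fix $u$ and define four projectors:

- $Z$, onto level $0$ of stopwatch $u$;
- $F$, onto the uniform state of the register $w_u$;
- $C$, onto calls with first coordinate $u$;
- $P$, onto the call $(u,w_u)$.

Let $\Phi_t$ be the state before call $t$, and put $\alpha_t=FZ\Phi_t$. The watch stops at call $t$ with probability $p_t=\|PZ\Phi_t\|^2$.

Level $t$ is empty before the call, so nothing enters level $0$. On the range of $I-P$, the call agrees with the call in which $u$ is never rewarded, and that unitary commutes with $F$ and $Z$. The agent's operations also commute with both. Consequently
$$\|\alpha_{t+1}\|^2=\|\alpha_t-FPZ\Phi_t\|^2\ge\|\alpha_t\|^2-2\|P\alpha_t\|\sqrt{p_t}.$$
Since $FPF=CF/n$ and $C$ commutes with $FZ$, we have $\|P\alpha_t\|^2\le\|C\Phi_t\|^2/n$.

Put $p=\sum_tp_t$ and $T_u=\sum_t\|C\Phi_t\|^2$. Initially $\|\alpha_1\|=1$, and at the end $\|\alpha_{T+1}\|^2\le\|Z\Phi_{T+1}\|^2=1-p$. Cauchy–Schwarz gives $p\le2\sqrt{pT_u/n}$, so $p\le4T_u/n$. Summing over $u$, with $\sum_uT_u=T$, proves the lemma. ∎

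**Proof of Theorem 3.** Suppose the agent samples within $\epsilon_0$ of $\mathcal D_h$ in every environment of the family. Before each call, insert a measurement of whether the call will stop a watch, and if so which one. The outcome is recorded permanently in the tester, so this does not change the agent's output distribution.

A classical algorithm with query access to $h$ can simulate the measured process. It chooses all $w_u$ uniformly, stores the joint state vector, and samples the inserted measurements. When watch $u$ stops, it queries $h(u)$. After each measurement, the state plays $(u,w_u)$ only for values of $u$ that have been queried. The algorithm can therefore apply the call exactly.

By Lemma 4 it makes at most $4T/n$ queries in expectation. Abort it if it would exceed $4T/(n\epsilon_0)$ queries. By Markov's inequality this changes its output distribution by at most $\epsilon_0$, so it samples within $\delta$ of $\mathcal D_h$ for every $h$. Hence $4T/(n\epsilon_0)=\Omega(k)$, that is, $T=\Omega(kn)$. ∎
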